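# Bayes factors and fractional degrees of freedom for semiparametric regression with a Fourier prior

Claude

*Autonomous unpublished manuscript*

**Summary.** Lenk (1999) tested a normal linear model by adding a cosine series whose coefficients have a hierarchical prior with unknown scale and rate of decay. This paper asks how many parameters the series costs. If the design is asymptotically non-singular and the true series is 0 or finite, the answer is an explicit finite number $\nu$, usually not an integer, however quickly the number of fitted terms grows. It is the dimension in Schwarz's approximation, and it is also the series' exact contribution to the limiting risk of the Bayes estimator. The limit distribution of the Bayes factor is found. For non-integer $\nu$ the size of the test is asymptotic to a $\chi^2$ tail probability on $\nu$ degrees of freedom. For departures of order $\{\log(n)/n\}^{1/2}$ the Bayes factor reduces to an order selection criterion, which gives sharp detection thresholds.

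*Keywords*: Hierarchical prior; Lack of fit; Model choice; Schwarz criterion; Smoothing

## 1. Introduction

Lenk (1999) proposed checking a linear regression by embedding it in the model

$$y_i=d_i'\beta+g(x_i)+\epsilon_i,\qquad g(x)=\sum_{k=1}^K\theta_k\,\phi_k(x),\qquad \phi_k(x)=2^{1/2}\cos(\pi kx),\tag{1}$$

for $i=1,\ldots,n$. The $p$-vectors $d_i$ and the points $x_i\in[0,1]$ are fixed, and the errors are independent $N(0,\sigma^2)$. Given two smoothing parameters $\tau$ and $\gamma$, the Fourier coefficients are independent:

$$\theta_k\sim N(0,\lambda_k),\qquad \lambda_k=\tau^2\exp(-\gamma c_k).\tag{2}$$

The 'geometric smoother' has $c_k=k$ and $\underline\gamma=0$, and the 'algebraic smoother' has $c_k=\log(k)$ and $\underline\gamma=1$. At the second stage, independently,

$$\tau^2\sim\mathrm{IG}(u_0/2,\,v_0/2),\qquad \gamma-\underline\gamma\sim\text{exponential with mean }1/w_0,\tag{3}$$

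where IG is the inverse gamma distribution with the given shape and scale. The vector $\beta$ has a non-singular normal prior and $\sigma^2$ has an inverse gamma prior, independently of each other and of the rest. The parametric model $H_1$, in which $g=0$, is compared with the full model $H_2$ through their marginal densities $f_1(Y)$ and $f_2(Y)$.

In a regular model each parameter adds $\log(n)$ to minus twice the log-marginal density (Schwarz, 1978). How many parameters is $H_2$ charged for $g$? The prior makes all $K$ coefficients non-zero, so one would expect a charge that is unbounded as $n$ and $K$ increase. This is what happens for fixed $\tau$ and $\gamma$, when the penalty $\sum_k\log(1+n\lambda_k/\sigma^2)$ for an orthogonal design grows faster than $\log(n)$. This paper shows that the second stage changes the answer. When the true $g$ is 0 or a finite cosine series, the model behaves as if it had a fixed number of ordinary coefficients and a fraction of one more.

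Earlier work on such Bayes factors concerns consistency. Choi *et al.* (2009) treated partially linear models with orthogonal series priors, and Choi and Rousseau (2015) treated Gaussian process priors. Ghosal *et al.* (2008) gave general conditions for densities, which require the larger model to put very little prior mass near the null. They noted that this mass is typically exponentially small. Under the prior (2)–(3) it turns out to be essentially a power of the radius, and for the geometric smoother the exponent can be arbitrarily close to 0. Aerts *et al.* (2004) obtained limit distributions for Schwarz approximations when the prior is a discrete mixture of finite dimensional models. No exact rate or limit distribution seems to be known for Lenk's Bayes factor.

For estimation, rates have been derived when one smoothing parameter is unknown: the scale (Szabó *et al.*, 2013), the algebraic rate of decay (Knapik *et al.*, 2016) or the geometric rate (Hadji and Szabó, 2021). Pramanick and Karvonen (2026) proved that length scale estimators diverge for band-limited functions observed without noise. Barthelmé *et al.* (2023) showed that Gaussian process regression degenerates to polynomial or spline regression when its length scale and amplitude are sent to infinity along prescribed paths. A similar degeneration occurs here, but the posterior selects the path.

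The nearest precedent for the form of the results is Watanabe's (2009) theory of finite dimensional singular models. There a fractional coefficient of $\log(n)$, sometimes accompanied by a $\log\log(n)$ term, governs both the marginal density and the Kullback–Leibler prediction risk. That theory does not cover a growing number of parameters or a limit in which $\gamma$ escapes to infinity. Posterior limits in which a normal density is tilted by a power appear in the boundary problems of Bochkina and Green (2014).

Section 2 defines the degrees of freedom and finds the marginal density, posterior and risk. Section 3 derives the size and the detection thresholds of the test, and Section 4 evaluates them in an example. Section 5 discusses the limits of the analysis.

## 2. Marginal density and posterior inference

Functions will be identified with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm. Let $D$ have rows $d_i'$, let $X_j=(D,\phi_1,\ldots,\phi_j)$ and let $M_j$ be the orthogonal projection on the columns of $X_j$. Write $\mu=D\beta+g$ and $\hat\mu=E(\mu|Y)$. True values carry an asterisk.

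Suppose that $g^*=\sum_{k\le m}\theta_k^*\phi_k$ with $\theta_m^*\ne0$. The null hypothesis is included as $m=0$, with the conventions $c_0=0$, $\theta_0^*=0$ and $\lambda_0=\tau^2$. Define

$$W=2w_0+u_0c_m,\qquad S_j=\sum_{k=1}^j(c_k-c_m),\qquad \nu_j=j-\frac{S_j-W}{c_j-c_m}\quad\text{for }c_j>c_m,\tag{4}$$

$$N=\min\{j:S_j\ge W\},\qquad \nu=\nu_N,\qquad \alpha=\nu-N+1.\tag{5}$$

Then $N>m$ and $0<\alpha\le1$. This paper calls $\nu$ the *degrees of freedom* of the series.

Informally, equation (5) expresses a balance. Increase $\gamma$ by 1 while holding $\lambda_m$ fixed. The second-stage density falls by a factor of about $\exp(-W/2)$. If $j$ coefficients have prior variances above the noise level, their joint density at the truth rises by about $\exp(S_j/2)$. So $\gamma$ increases, and terms drop out, until $S_j$ falls to $W$.

The constants in theorem 1 are as follows. Let $e_k$ be the unit vector in the direction of $(I-M_{k-1})\phi_k$, and put

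$$Z_k=e_k'(Y-\mu^*)/\sigma_*,\qquad \rho_k=\lim_{n\to\infty}\|(I-M_{k-1})\phi_k\|/(\sigma_*n^{1/2}).$$

The $Z_k$ are independent standard normal variables. Let $v_*=\theta_m^{*2}+v_0$ if $c_m=0$ and $v_*=\theta_m^{*2}$ otherwise. Let $\kappa=(c_{N+1}-c_N)/(c_{N+1}-c_m)$ and

$$A=\frac{w_0\exp(w_0\underline\gamma)}{c_N-c_m}\,\frac{\Gamma\{(u_0+\nu)/2\}}{\Gamma(u_0/2)}\,\frac{(v_0/2)^{u_0/2}}{(v_*/2)^{(u_0+\nu)/2}},\qquad
\ell_n=\begin{cases}\pi^{-1/2}\,\Gamma(\alpha/2)\,\Gamma\{(1-\alpha)/2\}&\text{if }\alpha<1,\\ \kappa\log(n)&\text{if }\alpha=1,\end{cases}$$

$$b_n=\frac{A\,\ell_n\,n^{-\nu/2}}{\rho_1\cdots\rho_{N-1}\,\rho_N^{\alpha}},\qquad
F_\alpha(z)=\frac1{2^{\alpha/2}\,\Gamma(\alpha/2)}\int_{-\infty}^\infty|x|^{\alpha-1}\exp(zx-x^2/2)\,\mathrm dx.$$

Finally, $B_n=f_2(Y)/f_1(Y-g^*)$ compares $H_2$ with the parametric model in which $g^*$ is known. For $m=0$ it is Lenk's Bayes factor.

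**Theorem 1.** Consider the model in equations (1)–(3), with either smoother. Assume the following.

(a) For every fixed $j\ge0$, $n^{-1}X_j'X_j$ converges to a positive definite matrix.

(b) $K\to\infty$ as $n\to\infty$, at any rate, and the prior is otherwise fixed.

(c) $Y\sim N(\mu^*,\sigma_*^2I)$, where $\mu^*=D\beta^*+g^*$ and $g^*$ is a fixed cosine series of degree $m\ge0$.

Then the following conclusions hold.

(i) The Bayes factor satisfies

$$B_n=\{1+o_P(1)\}\,b_n\exp\Big(\frac12\sum_{k=1}^{N-1}Z_k^2\Big)F_\alpha(Z_N).\tag{6}$$

(ii) The posterior distributions of the following quantities approach the stated limits, weakly in probability:

- $n\sum_{k>N}\theta_k^2$: the point mass at 0;
- $\rho_Nn^{1/2}\theta_N$: the density proportional to $|x|^{\alpha-1}\exp\{-(x-Z_N)^2/2\}$;
- $\lambda_m$: $\mathrm{IG}\{(u_0+\nu)/2,\,v_*/2\}$;
- $\gamma/\log(n)$, if $\alpha<1$: the point mass at $1/(c_N-c_m)$.

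(iii) The risk of the Bayes estimator at the design points satisfies

$$E\|\hat\mu-\mu^*\|^2\to\sigma_*^2(p+\nu).\tag{7}$$

Appendix A contains the proof. Assumption (a) does not require orthogonality, and it allows $D$ to contain functions of $x$. For example, it holds for a polynomial trend on an equally spaced design.

The number $\nu$ acts as a dimension in three ways. First, if $f^*$ is the true density, equation (6) and Laplace's approximation to $f_1$ give

$$-2\log f_2(Y)=-2\log f^*(Y)+(p+1+\nu)\log(n)-2\log(\ell_n)+O_P(1).\tag{8}$$

This is Schwarz's formula with $\nu$ extra parameters, and with a $\log\log(n)$ correction exactly when $\nu$ is an integer. Second, equation (7) is the formula for the risk of least squares with $p+\nu$ regressors. The average squared error is of order $1/n$, whereas Lenk's bound for fixed smoothing parameters is at best of order $\log(n)/n$. Third, under $H_1$ the posterior of $\tau^2$ does not concentrate. Its limit is the conjugate update for $\nu$ coefficients observed to be 0.

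## 3. Size and power of the test

In this section $m=0$ in equations (4) and (5), and $B_n=f_2(Y)/f_1(Y)$. For $j\ge N$,

$$\nu_j=\begin{cases}(j-1)/2+2w_0/j&\text{for the geometric smoother,}\\ \{2w_0+j\log(j)-\log(j!)\}/\log(j)&\text{for the algebraic smoother.}\end{cases}\tag{9}$$

These numbers tend to infinity. They are non-decreasing because $\nu_{j+1}-\nu_j=(S_j-W)(1/c_j-1/c_{j+1})$.

By theorem 1, the exponent of the evidence for a true parametric model depends only on the smoother and the prior mean of $\gamma$. For the geometric smoother $\nu=2w_0$ when $w_0\le\frac12$, and $\nu=2w_0^{1/2}-\frac12+o(1)$ as $w_0\to\infty$. A diffuse prior for $\gamma$ therefore weakens the evidence for $H_1$, contrary to the usual effect of diffuse priors. If the prior mean exceeds 2, the whole series is penalized less than one additional regressor.

A false rejection is a rare event, so its probability does not follow from equation (6). The next theorem shows that it also has $\nu$ degrees of freedom.

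**Theorem 2.** Assume (a)–(c) of theorem 1 with $m=0$, and suppose that $\nu$ is not an integer. Then, for every fixed $q>0$,

$$P(B_n>q)\sim P\{\chi^2_\nu>2\log(q/b_n)\}\sim\frac{b_n}{q\,\Gamma(\nu/2)}\Big\{\frac{\nu\log(n)}2\Big\}^{\nu/2-1}.$$

By contiguity, equation (6) persists under departures of order $n^{-1/2}$. At that scale the test sees only the first $N$ frequencies. The others appear at the scale $\{\log(n)/n\}^{1/2}$. Let $\mathrm{RSS}_j=\|(I-M_j)Y\|^2$.

**Theorem 3.** Assume (a) and (b) of theorem 1, and let $Y\sim N(D\beta^*+g_n,\sigma_*^2I)$ for any vectors $g_n$ with $\|g_n\|^2=O\{\log(n)\}$. Then, for every sufficiently large fixed $J$,

$$2\log(B_n)=\max_{N\le j\le J}\Big\{n\log\Big(\frac{\mathrm{RSS}_0}{\mathrm{RSS}_j}\Big)-\nu_j\log(n)\Big\}+O_P\{\log\log(n)\}.\tag{10}$$

In particular, if $\|(M_j-M_0)g_n\|^2/\{\sigma_*^2\log(n)\}\to\Delta_j$ for each $j$, then

$$2\log(B_n)/\log(n)\to\max_{j\ge N}(\Delta_j-\nu_j)\qquad\text{in probability.}$$

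Appendix B contains both proofs. Theorem 3 places no smoothness condition on $g_n$. Although the prior has no parameter for the order of the series, the test acts as an order selection test of the type introduced by Ledwina (1994). Schwarz's penalty $j$ is replaced by $\nu_j$, which is asymptotic to $j/2$ for the geometric smoother and to $j/\log(j)$ for the algebraic smoother.

## 4. Example

Take $w_0=2$ and $u_0=4$. Table 1 evaluates equation (5).

**Table 1.** Degrees of freedom $\nu$ when the true series has degree $m$

| $m$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Geometric | 2.33 | 4.50 | 6.60 | 8.67 | 12.75 | 22.85 |
| Algebraic | 4.51 | 4.51 | 9.13 | 13.08 | 20.20 | 36.29 |

Suppose that the design is equally spaced and the truth is a straight line. By equation (8), a line plus the geometric smoother eventually loses to a cubic polynomial, which has two superfluous coefficients. It eventually beats a quartic, which has three, even though the quartic is also a correct parametric model.

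Next let $x_i=(2i-1)/2n$, let $D$ contain only the intercept and let $g_n=\sigma_*\{\Delta\log(n)/n\}^{1/2}\phi_k$. By theorem 3 the posterior probability of $H_2$ tends to 1 if $\Delta>\nu_{\max(k,N)}$, and to 0 if $\Delta<\nu_{\max(k,N)}$. Table 2 gives these thresholds. The threshold for a regression on the first $k$ cosines with a fixed normal prior is $k$.

**Table 2.** Detection thresholds at frequency $k$

| $k$ | 1 | 3 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| Geometric | 2.33 | 2.33 | 2.80 | 4.90 | 9.70 | 24.58 |
| Algebraic | 4.51 | 4.51 | 4.51 | 5.18 | 7.20 | 13.07 |

Here the algebraic smoother confirms a true null more quickly and is more sensitive at high frequencies. The geometric smoother is more sensitive at low frequencies.

## 5. Discussion

Lenk regarded the second stage of the prior as less critical than the first. For testing, the results show that the second stage sets the exponents of both the evidence and the size. They also suggest a way to specify it: choose the number of parameters that the check of $H_1$ should cost, and solve equation (5) for $w_0$.

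The results are asymptotic, and convergence may be slow when neighbouring $\nu_j$ are close. In the example, the geometric smoother has $\nu_4-\nu_3=1/6$ under the null. The formulae are therefore no substitute for computing the marginal density in a small sample.

Theorem 2 leaves open the exact size when $\nu$ is an integer. Fixed true functions with infinitely many non-zero coefficients, and non-normal errors, are not covered. Lemma 1 below concerns only the prior and may be useful for other likelihoods.

## Appendix A: Proof of theorem 1

Write $L=\log(n)$ and $r_n=A\ell_nn^{-\nu/2}$. Let $\omega$ denote all the parameters and $\Pi$ their prior. For a fixed $J>N$, put

$$t=n^{1/2}(\theta_1-\theta_1^*,\ldots,\theta_J-\theta_J^*)'.$$

Constants $C$ may depend on $J$ but not on $n$ or $Y$, and $n$ is taken to be sufficiently large.

All three proofs use one change of variables. For $c_j>c_m$, let $a=\lambda_m$ and $s=n\lambda_j$. Then $\gamma=\log(na/s)/(c_j-c_m)$, $\tau^2=a\exp(\gamma c_m)$ and

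$$\tau^{-u_0}\exp(-w_0\gamma)\prod_{k<j}(n\lambda_k)^{-1/2}=a^{-u_0/2}(na)^{-(j-1)/2}\exp\{-\gamma(W-S_{j-1})/2\},$$

where products start at $k=1$. Since $W-S_{j-1}=(\nu_j-j+1)(c_j-c_m)$, on $\gamma>\underline\gamma$ we have

$$\prod_{k<j}(n\lambda_k)^{-1/2}\,\Pi(\mathrm d\tau^2,\mathrm d\gamma)=\frac{C_*\,n^{-\nu_j/2}}{c_j-c_m}\,a^{-(u_0+\nu_j)/2}\,s^{(\nu_j-j+1)/2}\exp\Big(-\frac{v_0}{2\tau^2}\Big)\frac{\mathrm da}{a}\frac{\mathrm ds}{s},\tag{11}$$

with $C_*=w_0\exp(w_0\underline\gamma)(v_0/2)^{u_0/2}/\Gamma(u_0/2)$. Unless stated otherwise, $j=N$.

The first lemma describes the prior near the truth. Let $\Lambda$ be the measure on $\mathbb R^J$ that is carried by $t_{N+1}=\cdots=t_J=0$ and has there the density

$$(2\pi)^{-(N-1)/2}\,|t_N|^{\alpha-1}\big/\{2^{\alpha/2}\,\Gamma(\alpha/2)\}.$$

Let $\Upsilon$ be the distribution $\mathrm{IG}\{(u_0+\nu)/2,v_*/2\}$.

**Lemma 1.** If $\psi(t,a)$ is bounded, continuous and zero for large $\|t\|$, then

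$$r_n^{-1}\int\psi\,\mathrm d\Pi\to\iint\psi\,\mathrm d\Lambda\,\mathrm d\Upsilon.$$

Moreover, $\Pi(\|t\|\le x)\le Cr_nx^\nu$ for all $x\ge1$.

*Proof.* By equation (11),

$$\int\psi\,\mathrm d\Pi=\frac{C_*n^{-\nu/2}}{c_N-c_m}\iint a^{-(u_0+\nu)/2}s^{\alpha/2}\,T_n(a,s)\,\frac{\mathrm da}{a}\frac{\mathrm ds}{s},$$

where $T_n=\exp(-v_0/2\tau^2)\,E(\psi|\tau,\gamma)\prod_{k<N}(n\lambda_k)^{1/2}$ if $\gamma>\underline\gamma$, and $T_n=0$ otherwise. If $m\ge1$, then $|\theta_m|\ge|\theta_m^*|/2$ on the support of $\psi$. Bounding the normal densities of $t_1,\ldots,t_{N+1}$ therefore gives, for every $m\geq 0$,

$$|T_n|\le C\exp(-v_*/8a)\,\min(1,s^{-1/2})\,\min\{1,(n\lambda_{N+1})^{-1/2}\}.\tag{12}$$

Fix $a$ and $s$, so that $\gamma\to\infty$. Then $\lambda_k\to\infty$ for $1\le k<m$, $n\lambda_k\to\infty$ for $m<k<N$ and $n\lambda_k\to0$ for $k>N$. Also $\tau^2=a$ if $c_m=0$, and $\tau^2\to\infty$ otherwise. Hence

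$$s^{1/2}T_n\to(2\pi)^{-N/2}\exp(-v_*/2a)\int_{\mathbb R^N}\psi(t_1,\ldots,t_N,0,\ldots,0,a)\exp(-t_N^2/2s)\,\mathrm dt_1\cdots\mathrm dt_N.\tag{13}$$

If $\alpha<1$, bound (12) justifies dominated convergence. The limit is the stated one because

$$\int_0^\infty s^{(\alpha-1)/2}\exp(-t_N^2/2s)\,\frac{\mathrm ds}s=\Gamma\Big(\frac{1-\alpha}2\Big)\Big(\frac{t_N^2}{2}\Big)^{(\alpha-1)/2}.\tag{14}$$

In this case the argument also applies when $\psi$ depends boundedly and continuously on $s$, and the limit measure is carried by $0<s<\infty$.

If $\alpha=1$, substitute $s=n^y$, so that $\mathrm ds/s=L\,\mathrm dy$. Note that $n\lambda_{N+1}=\{s/(na)^\kappa\}^{1/(1-\kappa)}$. For $0<y<\kappa$ the other variances behave as before, and limit (13) holds with $\exp(-t_N^2/2s)$ replaced by 1. For $y\notin[0,\kappa]$, bound (12) gives $s^{1/2}T_n\to0$. It also gives

$$s^{1/2}|T_n|\le C\exp(-v_*/8a)(1+a^{1/2})\exp(-|y|/2).$$

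Because $u_0+\nu>1$, dominated convergence applies again and produces the factor $\kappa L=\ell_n$.

Nothing here requires $n$ to be an integer. Thus the prior probability that $(\theta_1,\ldots,\theta_J)$ is within $n^{-1/2}$ of its true value is asymptotic to $r_n\Lambda(\|t\|\le1)$. Replacing $n$ by $n/x^2$ proves the last claim when $n/x^2$ exceeds a constant. Otherwise $r_nx^\nu$ is bounded below and the claim is trivial. ∎

The second lemma removes the high frequencies. It integrates the numerator of the posterior over the sample space, as is usual in contraction arguments (Ghosal *et al.*, 2000). Let $\zeta=\sum_{k>J}\theta_k\phi_k$, and let $f_\omega$ and $f_\omega^J$ be the densities of $N(\mu,\sigma^2I)$ and $N(\mu-\zeta,\sigma^2I)$. With $\epsilon=Y-\mu^*$, define

$$\mathcal E=\{\|M_J\epsilon\|\le L,\ \big|\|\epsilon\|^2-n\sigma_*^2\big|\le Ln^{1/2}\}.$$

By $\chi^2$ tail bounds, $P(\mathcal E^c)$ tends to 0 faster than any power of $n$.

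**Lemma 2.** Given $R>1$, let $\mathcal G=\{\omega:n\sum_{k>J}\theta_k^2+\|\zeta\|^2\le n^{-2R}\}$. For every sufficiently large $J$,

$$\int_{\mathcal E}\int_{\mathcal G^c}(f_\omega+f_\omega^J)\,\mathrm d\Pi\,\mathrm dY=O(n^{-R}).$$

*Proof.* Since $c_k$ increases to infinity, there is an $h>N$ with $\sum_{k\le h}(1-c_k/c_h)>4R$. Take $J\ge h$, and divide the smoothing parameters into three sets.

The set $\tau^2<n^{-1/2}$ has prior probability smaller than any power of $n$.

If $\tau^2\ge n^{-1/2}$ and $n\lambda_h\ge1$, then for $k\le h$

$$n\lambda_k=(n\tau^2)^{1-c_k/c_h}(n\lambda_h)^{c_k/c_h}\ge n^{(1-c_k/c_h)/2}.$$

Draw the other parameters from the prior and $Y$ from $f_\omega$ or $f_\omega^J$. The least squares estimator of $(\theta_1,\ldots,\theta_h)$ from the design $X_h$ equals $(\theta_1,\ldots,\theta_h)$ plus an independent vector. On $\mathcal E$ it is within $CLn^{-1/2}$ of $(\theta_1^*,\ldots,\theta_h^*)$. So the conditional probability of $\mathcal E$ is at most $\prod_{k\le h}CL(n\lambda_k)^{-1/2}=O(n^{-R})$.

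If $\tau^2\ge n^{-1/2}$ and $n\lambda_h<1$, then $\gamma>L/2c_h$, and

$$n\sum_{k>J}\lambda_k\le\sum_{k>J}n^{-(c_k-c_h)/2c_h}=O(n^{-3R})$$

for large $J$. Since $\|\phi_k\|^2\le2n$, Markov's inequality gives $\Pi(\mathcal G^c|\tau,\gamma)=O(n^{-R})$. ∎

The third lemma eliminates $\beta$ and $\sigma$. Let $U_n$ be the $J\times J$ matrix with $(j,k)$ entry $e_j'\phi_k/(\sigma_*n^{1/2})$. It is the upper triangular Cholesky factor of a convergent Gram matrix, so it converges to a matrix $U$ with positive diagonal $\rho_1,\ldots,\rho_J$. Define

$$Q_n(z)=\int\exp(z'U_nt-\|U_nt\|^2/2)\,\mathrm d\Pi.\tag{15}$$

Let $\Pi_z$ be the distribution of $(t,\tau,\gamma)$ obtained by normalizing this integrand, and let $\xi_n(z)$ be the mean of $U_nt$ under $\Pi_z$. Put $Z=(Z_1,\ldots,Z_J)'$.

**Lemma 3.** Given $R'>0$, for every sufficiently large $J$ the following statements hold uniformly outside an event that contains $\mathcal E^c$ and has probability $O(n^{-R'})$:

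$$B_n=\{1+o(1)\}\,Q_n(Z),\qquad \Big\|\hat\mu-\mu^*-M_0\epsilon-\sigma_*\sum_{k\le J}\xi_{n,k}(Z)\,e_k\Big\|=o(1),$$

the posterior of $(t,\tau,\gamma)$ is within $o(1)$ of $\Pi_Z$ in total variation, and $\Pi(n\sum_{k>J}\theta_k^2>1/n\,|\,Y)=o(1)$.

*Proof.* Put $\delta=\mu-\zeta-\mu^*$, which lies in the span of $X_J$. Put $\varsigma=n^{1/2}(\sigma^2-\sigma_*^2)$ and $\hat\varsigma=n^{-1/2}(\|\epsilon\|^2-n\sigma_*^2)$, and let $\mathcal L=\{\|\delta\|\le L^2,\ |\varsigma|\le L^2\}$. For $Y\in\mathcal E$ and $\omega\in\mathcal L$, Taylor's theorem gives

$$\log\Big(\frac{f_\omega^J}{f^*}\Big)=\frac{2\epsilon'\delta-\|\delta\|^2}{2\sigma_*^2}+\frac{2\hat\varsigma\varsigma-\varsigma^2}{4\sigma_*^4}+O(L^6n^{-1/2}).\tag{16}$$

For $Y\in\mathcal E$ and $\omega\notin\mathcal L$, we have $f_\omega^J/f^*\le\exp(-L^2)$. If $|\varsigma|\le L^2$, this follows from $\epsilon'\delta\le L\|\delta\|$. If $|\varsigma|>L^2$, it follows because the log-ratio maximized over $\delta$ is unimodal in $\varsigma$, has its mode at $O(L)$ and is below $-L^4/C$ at $\varsigma=\pm L^2$.

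On $\mathcal L$ the prior density of $(\beta,\sigma^2)$ is constant up to a factor $1+O(L^2n^{-1/2})$. Replace it by that constant, drop the remainder in equation (16), and integrate over all real $\beta$ and $\varsigma$ and over the prior of $t$. The region outside $\mathcal L$ contributes $O\{\exp(-L^2)\}$ to this integral, even with an extra factor $\|\delta\|$. Now

$$\delta=M_0\delta+\sigma_*\sum_{k\le J}(U_nt)_k\,e_k,$$

and $M_0\delta$ is an affine function of $\beta$ whose Jacobian does not depend on $t$. The integral is therefore $Q_n(Z)$ times a Gaussian integral over $(M_0\delta,\varsigma)$, in which $M_0\delta$ has mean $M_0\epsilon$. The Gaussian integral is at least $n^{-(p+1)/2}/C$. The same calculation with $t$ fixed at 0 shows that it equals $\{1+o(1)\}f_1(Y-g^*)/f^*$. Also $Q_n(Z)\ge\Pi(\|t\|\le1/L)/C\ge n^{-\nu}$ on $\mathcal E$, by lemma 1 with $nL^2$ in place of $n$.

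So the additive errors are negligible, and the relative errors change the mean of $\delta$ by $O(L^8n^{-1/2})$. This proves the first three conclusions on $\mathcal E$ with $f_\omega$ replaced by $1_{\mathcal L}f_\omega^J$ and $\mu-\mu^*$ replaced by $\delta$. It also proves that

$$f^\circ(Y)=\int_{\mathcal L}f_\omega^J\,\mathrm d\Pi\ge n^{-(p+1+\nu)}f^*(Y)\qquad\text{on }\mathcal E,\tag{17}$$

with an exponent that does not depend on $J$.

It remains to control

$$\mathcal D(Y)=\int\big\{|f_\omega-1_{\mathcal L}f_\omega^J|+1_{\mathcal G^c}f_\omega+\|(\mu-\mu^*)f_\omega-\delta\,1_{\mathcal L}f_\omega^J\|\big\}\,\mathrm d\Pi.$$

For $\omega\in\mathcal G$, $\int|f_\omega-f_\omega^J|\,\mathrm dY\le\|\zeta\|/\sigma\le n^{-R}/\sigma$, and $1/\sigma$ has a finite prior mean. Hence $\mathcal G\cap\mathcal L$ contributes $O(L^2n^{-R})$ to $\int_{\mathcal E}\mathcal D\,\mathrm dY$. Together with lemma 2 and the bound outside $\mathcal L$, the same inequality gives

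$$\int_{\mathcal E}\int_{(\mathcal G\cap\mathcal L)^c}(f_\omega+f_\omega^J)\,\mathrm d\Pi\,\mathrm dY=O(n^{-R}).\tag{18}$$

To deal with the unbounded factor $\mu-\mu^*$, draw $\omega$ from $\Pi$ and $Y$ from $f_\omega$. A non-central $\chi^2$ variable is stochastically larger than a central one. So the probability of $\mathcal E$ given $\omega$ is at most $P(\chi_n^2\le2n\sigma_*^2/\sigma^2)\le C\sigma^{-4}$, and $\sigma^41_{\mathcal E}$ has a bounded mean. Since $\|Y-\mu\|^2/\sigma^2$ is $\chi_n^2$, the Cauchy–Schwarz inequality shows that $\|Y-\mu\|^21_{\mathcal E}$ has mean $O(n)$. The same is then true of $\|\mu-\mu^*\|^21_{\mathcal E}$.

Applying the Cauchy–Schwarz inequality once more, with equation (18), yields $\int_{\mathcal E}\mathcal D\,\mathrm dY=O(n^{(1-R)/2})$. By inequality (17) and Markov's inequality,

$$P(\mathcal E,\ \mathcal D>f^\circ/n)=O(n^{p+2+\nu+(1-R)/2}).$$

Choose $R$ to make this $O(n^{-R'})$, and then choose $J$ by lemma 2. ∎

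To complete the proof of theorem 1, let $z_n\to z$. The growth bound in lemma 1 makes large $\|t\|$ uniformly negligible in equation (15), so

$$\frac{Q_n(z_n)}{r_n}\to\int\exp(z'Ut-\|Ut\|^2/2)\,\mathrm d\Lambda=\frac{\exp(\frac12\sum_{k<N}z_k^2)\,F_\alpha(z_N)}{\rho_1\cdots\rho_{N-1}\,\rho_N^\alpha}.$$

The last step changes variables to $Ut$. On the support of $\Lambda$ its $N$th co-ordinate is $\rho_Nt_N$ and its later co-ordinates vanish. The convergence is thus uniform for bounded $z$, and lemma 3 gives conclusion (i).

Inserting a bounded continuous function of $(t,a)$ in the integrand gives the first three parts of conclusion (ii). If $\alpha<1$, the remark after equation (14) shows that $\log(s)$ is also tight under the posterior. The fourth part then follows from $\gamma=\log(na/s)/(c_N-c_m)$.

Inserting $U_nt$ instead gives

$$\xi_n(z)\to(z_1,\ldots,z_{N-1},H(z_N),0,\ldots,0)',\qquad H=F_\alpha'/F_\alpha.$$

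To dominate this convergence, write the weight in equation (15) as a multiple of $\exp(-\|U_nt-z\|^2/2)$. Its integral over $\|U_nt\|\le1$ is at least $C^{-1}r_n\exp\{-(\|z\|+1)^2/2\}$. Where $\|U_nt\|\ge4(\|z\|+1)$, it is at most $\exp\{-\|U_nt\|^2/4-(\|z\|+1)^2/2\}$. The growth bound then gives $\|\xi_n(z)\|\le C(1+\|z\|)$.

Given $(\sigma,\tau,\gamma)$, the posterior mean of $\mu$ is $\bar\mu+S(Y-\bar\mu)$, where $\bar\mu$ is the prior mean of $D\beta$ and $S$ is symmetric with eigenvalues in $[0,1]$. So $\|\hat\mu-\mu^*\|\le Cn^{1/2}+\|\epsilon\|$ always, and the exceptional event of lemma 3 with $R'=3$ contributes $o(1)$ to the risk. Therefore

$$E\|\hat\mu-\mu^*\|^2\to\sigma_*^2\,[\,p+N-1+E\{H(Z_N)^2\}\,].$$

Finally, integrating the derivative of $x|x|^{\alpha-1}\exp(zx-x^2/2)$ over the real line gives $F_\alpha''=zF_\alpha'+\alpha F_\alpha$. Equivalently, $H^2=\alpha+zH-H'$. Since $H$ grows at most linearly, Stein's (1981) identity $E\{Z_NH(Z_N)\}=E\{H'(Z_N)\}$ applies. Thus $E\{H(Z_N)^2\}=\alpha$, which proves conclusion (iii). ∎

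## Appendix B: Proofs of theorems 2 and 3

Here $m=0$, so $a=\tau^2$ and $Z_k=e_k'Y/\sigma_*$. By lemma 3 it suffices to study $Q_n(z)$ for $\|z\|\le L/\sigma_*$. Integrating over $t$ gives $Q_n(z)=\int Q(z|\tau,\gamma)\,\mathrm d\Pi$, where

$$Q(z|\tau,\gamma)=\det(I+\Omega)^{-1/2}\exp\{\tfrac12\|z\|^2-\tfrac12z'(I+\Omega)^{-1}z\},\qquad \Omega=U_n\,\mathrm{diag}(n\lambda_k)\,U_n'.\tag{19}$$

Because $U_n$ and its inverse are bounded, $\det(I+\Omega)$ lies between constant multiples of $\prod_{k\le J}(1+n\lambda_k)$. Let $\Omega_j$ be $\Omega$ with $\lambda_k$ set to 0 for $k>j$. It vanishes outside its leading $j\times j$ block.

*Proof of theorem 2.* Let $\mathcal C=\{n^{-\eta}\le a\le n^\eta,\ n^{-\eta}\le s\le n^\eta\}$. For a small fixed $\eta>0$, on $\mathcal C$ we have $\gamma>\underline\gamma$, $n\lambda_k\ge n^\eta$ for $k<N$ and $n\lambda_k\le n^{-\eta}$ for $k>N$. Replacing $\Omega$ by $\Omega_N$ then changes the logarithm of expression (19) by $O(L^2n^{-\eta})$.

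The result is a Gaussian integral over $t_1,\ldots,t_N$ whose precision matrix is bounded below. Deleting the terms $1/n\lambda_k$ for $k<N$ from that matrix makes another change of the same order. Writing $U_{kk}$ for the diagonal entries of $U_n$, we find that $Q(z|\tau,\gamma)$ is uniformly asymptotic on $\mathcal C$ to

$$\prod_{k<N}\frac{\exp(z_k^2/2)}{(n\lambda_k)^{1/2}U_{kk}}\ \cdot\ (1+U_{NN}^2s)^{-1/2}\exp\Big\{\frac{U_{NN}^2s\,z_N^2}{2(1+U_{NN}^2s)}\Big\}.\tag{20}$$

The factor for $k=N$ is the mean of $\exp(z_NU_{NN}t_N-U_{NN}^2t_N^2/2)$ for $t_N\sim N(0,s)$. Use equation (11), extended to all positive $a$ and $s$, and then equation (14). The integral of expression (20) is found to be $\{1+o(1)\}b_n\exp\{T(z)\}$, where

$$T(z)=\tfrac12\sum_{k<N}z_k^2+\log F_\alpha(z_N).$$

Expressions (19) and (20) are both at most $C\exp(\|z\|^2/2)\min(1,s^{-1/2})\prod_{k<N}(n\lambda_k)^{-1/2}$. Since $0<\alpha<1$, integrating this bound over $\mathcal C^c$ by equation (11) gains a factor $n^{-\eta'}$ for some $\eta'>0$. Hence, uniformly in $z$,

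$$Q_n(z)=\{1+o(1)\}\,b_n\exp\{T(z)\}+O\{n^{-\nu/2-\eta'}\exp(\|z\|^2/2)\}.\tag{21}$$

Let $\varphi$ be the standard normal density. As $z\to\infty$,

$$F_\alpha(z)\,\varphi(z)\sim z^{\alpha-1}/\{2^{\alpha/2}\,\Gamma(\alpha/2)\},\qquad H(z)\sim z.\tag{22}$$

So the second term in equation (21) is negligible relative to the first on the event $\mathcal A=\{\sum_{N<k\le J}Z_k^2\le\eta'L\}$. This event is independent of $T(Z)$, and $P(\mathcal A^c)\le L^Cn^{-\eta'/2}$. By $\chi^2$ tail bounds, the first term exceeds a positive constant with probability at most $L^Cn^{-\nu/2}$, and the second does so with probability at most $L^Cn^{-\nu/2-\eta'}$. Lemma 3 with a large $R'$ now shows that, up to an error $O(L^Cn^{-\nu/2-\eta'/2})$, $P(B_n>q)$ lies between the two probabilities

$$P\{T(Z)>\log(q/b_n)\pm o(1)\}.$$

The function $F_\alpha$ is even and increases from 1 on $[0,\infty)$. The density of $\log F_\alpha(Z_N)$ at $y=\log F_\alpha(z)$, $z>0$, is therefore $2\varphi(z)/H(z)$. By expression (22) it has the form $\exp(-y)\,G(y)$, with $G$ locally integrable and $G(y)\sim y^{\alpha/2-1}/\Gamma(\alpha/2)$. If $N>1$, the density of $T(Z)$ is

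$$\frac{\exp(-y)}{\Gamma\{(N-1)/2\}}\int_0^yG(x)\,(y-x)^{(N-3)/2}\,\mathrm dx\sim\frac{\exp(-y)\,y^{\nu/2-1}}{\Gamma(\nu/2)}.$$

This follows from the beta integral, since a bounded range of $x$ contributes only $O(y^{(N-3)/2})$ to the integral. Thus, for every $N\ge1$, the density of $T(Z)$ is asymptotic to that of $\chi_\nu^2/2$. Integrating, and using $\log(q/b_n)\sim\nu L/2$, proves the theorem. ∎

*Proof of theorem 3.* The likelihood ratio of the alternative to the null has second moment $\exp(\|g_n\|^2/\sigma_*^2)$, which is bounded by a power of $n$. By the Cauchy–Schwarz inequality, the exceptional event of lemma 3 has vanishing probability under the alternative if $R'$ is large. On $\mathcal E$,

$$n\log(\mathrm{RSS}_0/\mathrm{RSS}_j)=\sum_{k\le j}Z_k^2+o(1).$$

Equation (10) will therefore follow from

$$L^{-C}\le\frac{Q_n(z)}{\max_{N\le j\le J}\{n^{-\nu_j/2}\exp(\frac12\sum_{k\le j}z_k^2)\}}\le L^C\qquad\text{for }\|z\|\le L/\sigma_*.\tag{23}$$

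For the lower bound, fix $j$ and restrict the integral to $1\le\tau^2\le2$ and $L^2\le n\lambda_j\le2L^2$. There $\Omega$ is at least $L^2/C$ times the projection on the first $j$ co-ordinates. The exponent in equation (19) is then at least $\frac12\sum_{k\le j}z_k^2-C$. Also $\det(I+\Omega)\le C\prod_{k\le j}n\lambda_k$, because $n\lambda_k\to0$ for $k>j$. Equation (11) gives the bound.

For the upper bound, partition the smoothing parameters according to the largest $j\in\{N+1,\ldots,J\}$ with $n\lambda_j\ge L^{-2}$, taking $j=N$ if there is none. On the $j$th set, $I+\Omega\le(1+CL^{-2})(I+\Omega_j)$. The exponent in equation (19) is then at most $\frac12\sum_{k\le j}z_k^2+C$.

It remains to integrate $\det(I+\Omega)^{-1/2}$ over that set. For $j=N$ the integral is at most $Q_n(0)=O(r_n)$. For $j>N$ we have $0<\nu_j<j$, and equation (11) bounds it by

$$Cn^{-\nu_j/2}\int_0^\infty a^{-(u_0+\nu_j)/2}\exp(-v_0/2a)\,\frac{\mathrm da}a\int_{L^{-2}}^\infty s^{(\nu_j-j)/2}\,\frac{\mathrm ds}s\le L^Cn^{-\nu_j/2}.$$

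This proves inequality (23).

For the last statement, $L^{-1}\sum_{k\le j}Z_k^2\to\Delta_j$ in probability. The $\Delta_j$ are bounded and $\nu_j\to\infty$, so for large $J$ the maximum of $\Delta_j-\nu_j$ over $N\le j\le J$ is its maximum over all $j\ge N$. ∎
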